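# A sharp width–data law for feature learning on non-Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained on sparse targets concentrate their weights on the relevant input coordinates, although neither an isotropic initialisation nor gradient descent singles out a coordinate system. We determine how much data this *input feature selection* needs. We study two-layer networks of width $N$, trained layer-wise by one-pass stochastic gradient Langevin dynamics (SGLD), with plain SGD as a special case. The $d$ inputs are independent, and their first non-Gaussian cumulant has order $\ell$. For all widths from a large polynomial in $d$ up to an exponential, we prove that the critical sample size is

$$P_c\asymp \frac{d^{\ell-1}}{(\log N)^{\ell-2}},$$

with upper and lower bounds that match up to constants. The exponent is set by the inputs and not by the target. The law holds for every sparse target with non-zero mean and no component of degree $1,\dots,\ell$. If the first layer is trained on a constant label, it holds for every non-constant bounded sparse target, and $O(\log N)$ labels suffice. For $k$-sparse parity with $k\ge5$, labels in $\{0,1\}$ need $\Theta(d^3/\log^2N)$ samples, whereas labels in $\{\pm1\}$ need $\Omega(d^{k-1}/\log^{k-2}N)$. Among sub-Gaussian input laws, only the Gaussian forces the exponent to grow with the degree of the target.

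## 1 Introduction

A theory of feature learning should say how many samples a finite network needs before its weights align with the task. Göring et al. (2025) argue that the central mechanism on sparse targets is self-reinforcing input feature selection (IFS): a coordinate whose weight is slightly larger is amplified further. They model it by giving each coordinate its own prior precision, as in automatic relevance determination (ARD).

Their account leaves two questions open. First, the ARD prior is told which directions are coordinates, while SGLD is rotation-equivariant and has to find them. Second, their theorem on the curse of dimensionality assumes a gap of order one between relevant and irrelevant weights. We show how training produces both the axes and the gap, and at what cost in data.

### 1.1 Related work

Guarantees for sparse targets fall mostly into two groups.

*(1) Polynomial width, with an exponent set by the target.* Online SGD needs about $d^{L-1}$ samples for a single-index target of information exponent $L\ge2$ (Ben Arous et al., 2021), and smoothing the loss lowers this to $d^{L/2}$ (Damian et al., 2023). For $k$-sparse parity, $d^{O(k)}$ samples suffice (Barak et al., 2022), and sign SGD achieves $\tilde O(d^{k-1})$ (Kou et al., 2024). Abbe et al. (2023) conjecture that the *leap* of the target fixes the exponent for all polynomial-size networks with rotation-invariant initialisation. Barzilai & Shamir (2026) prove further lower bounds for SGD.

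*(2) Few samples, with an extra resource.* Mean-field Langevin dynamics learns sparse parity from about $d$ samples, at exponential cost (Suzuki et al., 2023). Sparse, axis-aligned initialisation lets width replace data (Edelman et al., 2023), and those authors ask for the corresponding frontier under dense initialisation. Temporally correlated samples also help (Cornacchia et al., 2026).

The force that we exploit is known from independent component analysis (ICA). Higher moments reveal the axes of a product law (Frieze et al., 1996), and Vempala & Xiao (2011) use them to learn subspace juntas. Non-Gaussian statistics also localise the receptive fields of trained neurons (Ingrosso & Goldt, 2022; Lufkin et al., 2024). Online SGD finds one non-Gaussian direction from about $d^3$ samples (Ricci et al., 2025). A function of $k$ inputs needs more than this, namely neurons that sit on $k$ prescribed axes at the same moment.

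Our **contributions** are:

- **A lower bound at every width in the range.** With too little data, all $N$ neurons stay delocalised, for any adaptive schedule of step sizes and temperatures up to $1/d$ (Theorem 3.1).
- **A matching upper bound.** A constant factor more data gives arbitrarily small test error (Theorem 4.1). The resulting law connects the polynomial-width regime to the linear sample complexity of the mean-field regime.
- **Symmetry breaking as a consequence of training.** We derive a dynamical counterpart of the gap assumed by Göring et al. (Corollary 4.3).

## 2 Theory: From an isotropic network to a coordinate-wise drift

### 2.1 Data

The coordinates of $x\in\mathbb R^d$ are i.i.d. with a sub-Gaussian law $\nu$ of mean $0$ and variance $1$. Let $\kappa_r$ be its cumulants and put

$$\ell=\min\{r\ge3:\kappa_r\ne0\}.$$

Skewed laws have $\ell=3$, the hypercube has $\ell=4$, and only the Gaussian has $\ell=\infty$.

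The target is $y=h(x_S)$, where $|S|=k$ and $h:\mathbb R^k\to[-1,1]$ is fixed, measurable and not almost surely constant. We write $\bar y=\mathbb Ey$. The *degree* $L$ is the least degree of a polynomial that has non-zero covariance with $y$. For $k$-sparse parity, $L=k$. The test error of $f$ is $\|f-y\|^2=\mathbb E_x(f(x)-y)^2$.

### 2.2 Network and training

We use a weight-normalised network (Salimans & Kingma, 2016),

$$f(x)=\sum_{i=1}^Na_ig_i\,\phi(u_i\cdot x),\qquad |u_i|=1 .$$

Initially the directions $u_i$ are independent and uniform on the sphere, $g_i=2/N$, and $a_i=\sigma_i/N$ with independent uniform signs $\sigma_i$.

The activation is smooth, satisfies $|\phi|\le1$, and has bounded derivatives of each order. Its Hermite coefficients $b_r=\mathbb E\phi^{(r)}(Z)$, with $Z\sim\mathcal N(0,1)$, are non-zero for all $r\ge0$. A shifted sigmoid qualifies for all but countably many shifts.

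Training is on the square loss, with one fresh sample per step.

> **Layer-wise SGLD**
>
> *Stage 1 (directions, $P_1$ steps).* With independent $\xi_i\sim\mathcal N(0,I_d)$,
> $$\Delta_i=(I-u_iu_i^\top)\Big[\eta\sigma_i(\tilde y-f(x))\phi'(u_i\cdot x)\,x+\sqrt{2\eta T}\,\xi_i\Big],\qquad u_i\leftarrow\frac{u_i+\Delta_i}{|u_i+\Delta_i|}.\tag{1}$$
> Here $\tilde y=y$ (*true labels*) or $\tilde y=1$ (*label-free*).
>
> *Stage 2 (amplitudes, $P_2$ steps).* With $\rho=f(x)-y$, weight decay $\lambda\in(0,1]$ and $\eta'=\lambda/12$, update simultaneously
> $$a_i\leftarrow a_i-\eta'\big(\rho g_i\phi(u_i\cdot x)+\lambda a_i\big),\qquad g_i\leftarrow g_i-\eta'\big(\rho a_i\phi(u_i\cdot x)+\lambda g_i\big).\tag{2}$$
> The output $\bar f=\sum_iA_i\phi(u_i\cdot x)$ is the average of the $P_2$ networks at which these gradients are evaluated.

The constant $|a_ig_i|$ has been absorbed into $\eta$. Weight decay guarantees $\|A\|_1\le1/\lambda$ (Lemma B.6). The procedure is rotation-equivariant, so our results also hold if the inputs undergo an unknown rotation.

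### 2.3 Single-neuron drift

During Stage 1, $|f|\le2/N$. We call a neuron *free* if it follows (1) with $f$ replaced by $0$. Let $\eta F(u)$ be its mean step, and put $\mu=\mathbb E\tilde y$.

> **Leading-order drift** (for $L>\ell$, or label-free)
> $$F_j(u)\approx c_\star\Big(u_j^{\ell-2}-\sum_lu_l^\ell\Big)u_j,\qquad c_\star=\frac{\sigma\mu\,\kappa_\ell\,b_\ell}{(\ell-1)!}.\tag{3}$$
> **Interpretation**
> - The Gaussian part of the gradient is radial, so the normalisation removes it.
> - For $c_\star>0$, a larger positive weight has a larger growth rate. This is feedback of the kind that ARD puts into the prior.
> - The force needs non-Gaussian inputs and a non-zero mean label. It is the same for every $S$.

Lemma B.1 gives the precise statement.

## 3 Problem: Neurons stay delocalised when data are scarce

Define the order of the drift by

$$p=\begin{cases}\min(\ell,L)&\text{true labels, }\bar y\ne0,\\ L&\text{true labels, }\bar y=0,\\ \ell&\text{label-free.}\end{cases}$$

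If this gives $p=\infty$, any finite $p$ may be used below. A Stage 1 schedule is *admissible* if its step sizes and temperatures lie in $[0,1/d]$. They may vary between steps and neurons and may depend on the past.

**Theorem 3.1.** *Let $p\ge2$. There are constants $C_1,C$, depending only on $\nu,\phi,h,p$, such that the following holds for large $d$ and $d^C\le N\le e^{d/C}$. If the schedule is admissible and*

$$P_1\le\frac1C\,\frac{d^{p-1}}{(\log N)^{p-2}},$$

*then with probability at least $1-1/N$ every neuron satisfies $\|u_i\|_\infty\le C_1\sqrt{\log N/d}$ throughout Stage 1. On this event, for every $A\in\mathbb R^N$,*

$$\Big\|\sum_iA_i\phi(u_i\cdot x)-y\Big\|^2\ge\operatorname{Var}(y)-C_1\|A\|_1\Big(\frac{\log N}d\Big)^{L/2}.$$

*Proof.* See Appendix B.2. ∎

For Gaussian inputs, and for centred labels, the required exponent therefore grows with $L$. In the other cases the obstruction stops at $p=\ell$. We now show that it is the only obstruction.

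## 4 A sharp law for input feature selection

### 4.1 Mechanism

The scale can be guessed from (3). Among $N$ neurons, some start with weights of size $m_0\approx\sqrt{\log N/d}$ on all of $S$. These weights reach order one after a time $m_0^{2-\ell}$. Sampling noise shrinks them at rate $\eta d$, which forces $\eta\lesssim m_0^{\ell-2}/d$. This suggests $d\,m_0^{4-2\ell}$ steps.

The difficulty is that the $k$ weights race each other, and they must finish within a time of order one of each other. At polynomial width and critical sample size, noise moves the finishing times by far more than that. We therefore cannot name in advance an initial condition that succeeds. Instead we fix the noise and use a topological argument to show that some initial condition produces a tie. Ties turn out to be frequent enough for $N$ neurons to contain many of them. Stage 2 then picks out those that lie on $S$.

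### 4.2 How non-Gaussian inputs cap the sample exponent

**Theorem 4.1.** *Let $\ell<\infty$. Assume that either*

- *(a) Stage 1 uses the true labels, $\bar y\neq0$ and $L>\ell$; or*
- *(b) Stage 1 is label-free, and $h$ is arbitrary.*

*For every $\delta\in(0,1)$ there are constants $K,C,\lambda$, depending only on $\nu,\phi,h,\delta$, such that the following holds for large $d$ and $d^C\le N\le e^{d/C}$. Put $\omega=(d/\log N)^{(\ell-2)/2}$ and take*

$$\eta=\frac1{K^2d\,\omega},\qquad 0\le T\le\eta,\qquad P_1=\lceil K^3d\,\omega^2\rceil,\qquad P_2=\lceil C\log N\rceil .$$

*Then $\mathbb E\|\bar f-y\|^2\le\delta$.*

*Proof.* See Appendices B.3–B.5. ∎

### 4.3 Results: critical sample size and symmetry breaking

Fix $\delta<\operatorname{Var}(y)/2$ and the corresponding $\lambda$. Let $P_c$ be the least value of $P_1+P_2$ at which some admissible schedule achieves expected test error at most $\delta$.

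**Corollary 4.2 (width–data law).** *Under the hypotheses of Theorem 4.1, for a sufficiently large constant $C$ and uniformly over $d^C\le N\le e^{d/C}$,*

$$P_c\asymp\frac{d^{\ell-1}}{(\log N)^{\ell-2}}.$$

The table lists special cases of this corollary and of Theorem 3.1.

| Inputs | Target | Stage 1 | Samples |
|---|---|---|---|
| Hypercube | parity in $\{0,1\}$, $k\ge5$ | true labels | $\Theta(d^3/\log^2N)$ |
| Hypercube | parity in $\{\pm1\}$, $k\ge2$ | true labels | $\Omega(d^{k-1}/\log^{k-2}N)$ |
| Hypercube | any | label-free | $\Theta(d^3/\log^2N)$ |
| Skewed | any | label-free | $\Theta(d^2/\log N)$ |
| Gaussian | degree $L\ge2$ | either | $\Omega(d^{L-1}/\log^{L-2}N)$ |

At $\log N\asymp d$ the law gives $P_c\asymp d$. At polynomial width it gives the exponent $\ell-1$, however large the leap is. The lower bound conjectured by Abbe et al. (2023) thus does not hold for this layer-wise, weight-normalised form of online SGD.

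To measure IFS, define the relevance of coordinate $j$ as $R_j=\sum_i|A_i|u_{ij}^2$.

**Corollary 4.3 (symmetry breaking).** *In Theorem 4.1, suppose that $y$ depends on every coordinate in $S$ and that $\delta$ is small enough. Then there is $c>0$, independent of $d$ and $N$, such that*

$$\min_{j\in S}\mathbb ER_j\ge c,\qquad\max_{j\notin S}\mathbb ER_j\le\frac1{\lambda(d-k)}.$$

Both corollaries are proved in Appendix B.6.

## 5 Conclusion

An isotropic network can select input coordinates without a coordinate-wise prior. The first non-Gaussian cumulant supplies the axes and the positive feedback, width supplies neurons that localise on the whole support at once, and the labels choose among them. The cost is $d^{\ell-1}/(\log N)^{\ell-2}$ samples, up to constants.

The result has several limitations. Training is layer-wise and one-pass, the initial output is small, and the activation is smooth and bounded. We therefore do not cover the full-batch ReLU experiments of Göring et al. The minimal width $d^C$ depends on the target and is not optimised. The lower bound concerns this procedure with bounded readouts, and dedicated ICA algorithms need only about $d^2$ samples when $\kappa_4\ne0$ (Auddy & Yuan, 2023). Whether interactions between jointly trained neurons can close that gap is open.

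## A Additional background

We use four standard facts.

**Cumulant expansion** (Lytova & Pastur, 2009). If $X\sim\nu$ and $\psi$ has bounded derivatives up to order $\ell$, then

$$\mathbb E[X\psi(X)]=\mathbb E\psi'(X)+\frac{\kappa_\ell}{(\ell-1)!}\mathbb E\psi^{(\ell-1)}(X)+O(\|\psi^{(\ell)}\|_\infty).\tag{4}$$

For Gaussian $\nu$ only the first term is present.

**Lindeberg replacement.** Let $|u|,|u'|\le1$, and let $\Psi:\mathbb R^2\to\mathbb R$ have bounded third derivatives. Replacing $x$ by a standard Gaussian vector changes $\mathbb E\Psi(u\cdot x,u'\cdot x)$ by $O(\|u\|_\infty+\|u'\|_\infty)$.

**Concentration** (see Vershynin, 2018, Chapter 2, for the norms and moment generating function bounds). If $Y$ has sub-exponential norm at most $s$, then $\mathbb Ee^{\Lambda Y}\le\exp(\Lambda\mathbb EY+O(\Lambda^2s^2))$ for $|\Lambda|\le c/s$. By Azuma's maximal inequality, a martingale started at $0$ with $n$ increments of conditional sub-Gaussian norm at most $s$ stays in $[-t,t]$ with probability at least $1-2e^{-ct^2/(ns^2)}$.

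**Hex theorem** (Gale, 1979). Colour the points of $\{0,\dots,I\}^k$ with colours $1,\dots,k$. Then for some $j$ there is a path of colour $j$, with consecutive points at sup-distance one, joining the faces $\{i_j=0\}$ and $\{i_j=I\}$.

## B Proofs

We write $u=(v,z)$, where $v=u_S$, and $\hat z=z/|z|$. The symbols $O(\cdot)$, $\lesssim$, $\asymp$ and the generic constant $c>0$ depend only on $\nu,\phi,h$ (and $p$), unless a subscript says otherwise. Update (1) reads

$$u^+=(1-s)(u+\Delta),\qquad s=1-(1+|\Delta|^2)^{-1/2}\in[0,1],\qquad \tfrac12|\Delta|^2-|\Delta|^4\le s\le\tfrac12|\Delta|^2.\tag{5}$$

Since $\Delta\perp u$, the normalisation is the projection onto the unit ball, which is $1$-Lipschitz.

### B.1 The drift

**Lemma B.1.** *Let $u,u'$ be unit vectors with sup-norm at most $M\le1$. Then*

*(i) $|F_j(u)|\lesssim M^{p-1}$ for all $j$, provided $p\ge2$.*

*Under the hypotheses of Theorem 4.1, moreover:*

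*(ii) for $j\in S$, $F_j(u)=c_\star u_j^{\ell-1}+O(M^\ell+M\|z\|_\infty^{\ell-2})$;*

*(iii) for $j\notin S$, $F_j(u)=\beta(u)u_j+O(|u_j|^{\ell-1})$, where $|\beta(u)|\lesssim M^\ell+\|z\|_\infty^{\ell-2}$;*

*(iv) $|F(u)-F(u')|\lesssim M^{\ell-2}|u-u'|$.*

*Proof.* On the convex set $\{|u|\le1,\ \|u\|_\infty\le M\}$ define

$$e_j(u)=\mathbb E[x_j\phi'(u\cdot x)-u_j\phi''(u\cdot x)],\qquad G(u)=\mathbb E[(\tilde y-\mu)\phi'(u\cdot x)x].$$

On the sphere,

$$F(u)=\sigma(I-uu^\top)\big(\mu\,e(u)+G(u)\big).\tag{6}$$

**Step 1: The mean label.** For Gaussian $\nu$, $e=0$. Otherwise (4) gives

$$e_j=\frac{\kappa_\ell}{(\ell-1)!}\,u_j^{\ell-1}\,\mathbb E\phi^{(\ell)}(u\cdot x)+O(|u_j|^\ell).$$

On the sphere the last expectation is $b_\ell+O(M)$, by Lindeberg replacement. We also get $|e|\lesssim M^{\ell-2}$ and $|u\cdot e|\lesssim M^\ell+\|z\|_\infty^{\ell-2}$.

As a function of $u_j$, the quantity $e_j$ has bounded derivatives and is $O(|u_j|^{\ell-1})$. Hence $|\partial_je_j|\lesssim M^{\ell-2}$. For $l\ne j$,

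$$\partial_le_j=\mathbb E[x_j\psi(u_jx_j)-u_j\psi'(u_jx_j)],\qquad \psi(t)=\mathbb E\Big[x_l\,\phi''\Big(t+\sum_{i\ne j}u_ix_i\Big)\Big].$$

Every derivative of $\psi$ is $O(|u_l|)$, because $x_l$ is centred. So (4) gives $|\partial_le_j|\lesssim|u_j|^{\ell-1}|u_l|$. Bounding the off-diagonal part by its Frobenius norm, we obtain $\|\nabla e\|_{\rm op}\lesssim M^{\ell-2}$.

**Step 2: The centred label.** Condition on $x_{S^c}$ and Taylor expand in $v\cdot x_S$. Terms of degree below $L$ in $x_S$ are orthogonal to $y-\bar y$. Therefore

$$|\mathbb E[(y-\bar y)\phi^{(r)}(u\cdot x)]|\lesssim M^L\qquad(r=0,2).\tag{7}$$

Multiplying by one or two unit linear forms in $x$ costs one or two orders. Hence $|G|\lesssim M^{L-1}$ and $\|\nabla G\|_{\rm op}\lesssim M^{L-2}$ for true labels. In the label-free case $G=0$. For $j\notin S$, the input $x_j$ is independent of $\tilde y$, and (4) gives

$$G_j=u_j\,\mathbb E[(\tilde y-\mu)\phi''(u\cdot x)]+O(|u_j|^{\ell-1}).$$

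Substituting these bounds in (6) proves (i)–(iii), where (ii) and (iii) use $L\ge\ell+1$ or $G=0$. Differentiating the right side of (6) along the segment from $u$ to $u'$ proves (iv). ∎

### B.2 Proof of Theorem 3.1

We use the drift and martingale decomposition of Ben Arous et al. (2021), with exponential tails so that a union bound over neurons is possible. Put $U=C_0\sqrt{\log N/d}$ with $C_0$ large. Taking $C$ much larger than $C_0^2$ makes $U$ as small as we need.

**Step 1: One step.** Suppose that $\|u\|_\infty\le U$ and $u_j\ge U/2$, and condition on the past. Let $V=\eta^2+\eta T\le2/d^2$.

By Lemma B.1(i) and $|f|\le2/N\le U^{p-1}$, we have $|\mathbb E\Delta_j|\lesssim\eta U^{p-1}$. The variable $\Delta_j$ has sub-Gaussian norm $O(\sqrt V)$, and $|\Delta|^2$ has sub-exponential norm $O(Vd)$.

Dropping $v\cdot x_S$ and using Lindeberg replacement gives

$$\mathbb E[\tilde y^2\phi'(u\cdot x)^2]=\mathbb E\tilde y^2\;\mathbb E\phi'(Z)^2+O(U)\ge c .$$

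Since $|x|^2-(u\cdot x)^2=d+O(\sqrt d)$ in $L^2$, it follows that $\mathbb E|\Delta|^2\ge cVd$.

By (5), the increment $Y=u_j^+-u_j=(1-s)\Delta_j-su_j$ satisfies

$$\mathbb EY\le O(\eta U^{p-1})-cVdU+O(V^2d^2U+V^{3/2}d).$$

The last term is $o(VdU)$. The sub-exponential norm of $Y$ is $O(\sqrt V+UVd)=O(\sqrt V)$. Take $\Lambda=c'dU$ with $c'$ a small constant. Then

$$\log\mathbb Ee^{\Lambda Y}\le\Lambda\big[O(\eta U^{p-1})-\tfrac c2VdU\big]\le\Lambda\cdot O(U^{2p-3}/d).\tag{8}$$

The second inequality uses $V\ge\eta^2$ and maximises over $\eta$.

**Step 2: No crossing.** For large $C$, the hypothesis on $P_1$ makes the sum of the bounds (8) over all steps at most $\Lambda U/8$.

Initially $\|u\|_\infty<U/2$, except with probability $2de^{-dU^2/8}$. A given step has $|\Delta_j|\le U/8$, except with probability $2e^{-cd^2U^2}$. Outside these events, $\|u\|_\infty$ can first exceed $U$ only if some $\pm u_j$ climbs from $[U/2,5U/8]$ to above $U$ without dropping below $U/2$.

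For a given coordinate, sign and starting step, (8) and optional stopping bound the probability of such a climb by $e^{-\Lambda U/4}=e^{-c'dU^2/4}$. There are $N$ neurons, $2d$ signed coordinates and at most $d^p$ steps. Since $dU^2=C_0^2\log N$, the total probability is at most $1/N$ for large $C_0$.

**Step 3: Test error.** Every predictor $\hat f$ satisfies $\|\hat f-y\|^2\ge\operatorname{Var}(y)-2\operatorname{Cov}(\hat f,y)$. By (7), the covariance is $O(\|A\|_1U^L)$. ∎

### B.3 Some neurons localise on the whole support

We now assume the hypotheses of Theorem 4.1 and consider only neurons whose sign makes $c_\star>0$. The constants $\theta,\varepsilon,\zeta,1/K,1/C\in(0,\frac12)$ are chosen in this order, each small enough in terms of those before it.

Let $t_n=\eta n$ and $t_*=\eta P_1\asymp K\omega$. Fix a *type* $w\in[1,2]^S$. Let $m$ and $m_j$, for $j\in S$, solve $\dot m=c_\star m^{\ell-1}$ with $m(t_*)=\varepsilon$ and $m_j(t_*)=\varepsilon w_j$. Explicitly,

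$$m(t)^{2-\ell}=\varepsilon^{2-\ell}+c_\star(\ell-2)(t_*-t),$$

and $m\le m_j\le2m$. Put $m_0=m(0)$ and $\chi=\theta\zeta m_0/100$. For $K\ge\varepsilon^{2-\ell}$ we have

$$t_*\asymp m_0^{2-\ell},\qquad dm_0^2\asymp K^{-2/(\ell-2)}\log N,\qquad\eta d\asymp\frac{m_0^{\ell-2}}K,\qquad\eta^2dP_1\lesssim\frac1K.\tag{9}$$

In particular, by increasing $C$ we can make $d\chi^2$ exceed any given multiple of $\log d$. Comparing sums with integrals gives

$$\eta\sum_{n<P_1}m(t_n)^{\ell-2}\lesssim\log d,\qquad\eta\sum_{n<P_1}m(t_n)^\ell\lesssim\varepsilon^2.\tag{10}$$

A free trajectory is in the *tube* at step $n$ if

$$\|z_n\|_\infty<\zeta m_0\quad\text{and}\quad|X_j(n)|<1\ \text{ for all }j\in S,\qquad X_j(n):=\frac1\theta\Big(\frac{u_{n,j}}{m_j(t_n)}-1\Big).$$

There $\|u_n\|_\infty\le3m(t_n)$ and $|z_n|\ge\frac12$. Let $\tau$ be the exit time, capped at $P_1$. Put $\iota=(\zeta+1/K)^{1/2}$.

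**Lemma B.2 (one trajectory).** *Fix $r>0$ and let $C$ be large. Start a free neuron in the tube with $\|z_0\|_\infty\le\zeta m_0/2$. With probability at least $1-d^{-r}$, for all $n\le\tau$:*

*(i) $\|z_n\|_\infty<\zeta m_0$;*

*(ii) if $|X_j(n)|\ge3/4$, then $X_j$ keeps its sign up to and including step $\tau$;*

*(iii) $|\hat z_n-\hat z_0|\lesssim\iota$.*

*Proof.* **Step 1: The noise.** Except with probability $P_1e^{-d}$, every step has $|\Delta_n|\lesssim\eta\sqrt d$. Then $|\Delta_n|\le\chi$ and $s_n\lesssim\eta m_0^{\ell-2}/K$.

Let $W_n=\Delta_n-\eta F(u_n)$. For predictable vectors $q_n$ with $|q_n|\le2$, the variables $q_n\cdot W_n$ are martingale increments of conditional sub-Gaussian norm $O(\eta)$. By (9), their partial sums stay in $[-\chi,\chi]$, except with probability $2e^{-cd\chi^2}$.

Define $H(z)=|z|-z\cdot\hat z_0$. We apply the last bound, up to time $\tau$, to the sums of

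$$W_{n,j}\ \ (j\notin S),\qquad \frac{m_0W_{n,j}}{m_j(t_{n+1})}\ \ (j\in S),\qquad\nabla H(z_n)\cdot W_{n,S^c}.$$

All these bounds hold together with probability at least $1-d^{-r}$. We work on that event.

**Step 2: Irrelevant coordinates.** For $j\notin S$ and $n<\tau$, Lemma B.1(iii) and (5) give

$$|u_{n+1,j}-u_{n,j}-W_{n,j}|\lesssim\zeta m_0\,\eta\big(m(t_n)^\ell+(\zeta+1/K)\,m_0^{\ell-2}\big).$$

By (9) and (10), these errors sum to $O(\zeta m_0(\varepsilon^2+\zeta+1/K))\le\zeta m_0/4$. The noise adds at most $\chi$, which proves (i).

**Step 3: Relevant coordinates.** Let $j\in S$ and $Y_n=1+\theta X_j(n)$. We have $m_j(t_{n+1})/m_j(t_n)=1+\eta c_\star m_j(t_n)^{\ell-2}(1+o(1))$. Lemma B.1(ii) then gives, for $n<\tau$,

$$Y_{n+1}-Y_n=\frac{W_{n,j}}{m_j(t_{n+1})}+\eta\,m_j(t_n)^{\ell-2}\Big[c_\star(Y_n^{\ell-1}-Y_n)+O(\varepsilon+\zeta+1/K)\Big].$$

If $\frac14\le|X_j(n)|<1$, then $Y_n^{\ell-1}-Y_n$ has the sign of $X_j(n)$ and modulus at least $\theta/8$. The whole bracket therefore has that sign. Over any interval of steps, the noise changes $X_j$ by at most $2\chi/(\theta m_0)\le1/50$. By induction, once $\pm X_j\ge3/4$, it stays above $3/4-1/50$ until $\tau$. This proves (ii).

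**Step 4: The direction of $z$.** The function $H$ is non-negative and homogeneous of degree one. So normalisation cannot increase it, and $\nabla H(z)\cdot z=H(z)$. We also have $H(z+\Delta)\le H(z)+\nabla H(z)\cdot\Delta+|\Delta|^2/(2|z|)$. With Lemma B.1(iii) and (9), this yields

$$H(z_n)\le\sum_{l<n}\eta|\beta(u_l)|H(z_l)+O(\zeta+1/K).$$

Since $\sum_l\eta|\beta(u_l)|\lesssim1$, Grönwall's inequality gives $H(z_n)\lesssim\iota^2$. Finally, $|\hat z_n-\hat z_0|^2=2H(z_n)/|z_n|$. ∎

**Lemma B.3 (two trajectories).** *There is $C_2\ge1$, depending only on $\nu,\phi,h$, with the following property. Let $u_n$ be a free trajectory with exit time $\tau$. Let $u'_n$ use the same sign, samples and Langevin noise, with each label changed by a non-anticipating amount of modulus at most $\gamma$. For each fixed $r\ge2$ and large $d$, given the starting points,*

$$\mathbb P\Big(\max_{n\le\tau}|u_n-u'_n|>1/d\Big)\le\big(d^{C_2}(|u_0-u'_0|+\gamma)\big)^r.$$

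*Proof.* Let $D_n=u_n-u_n'$, stopped at $\tau$ or when its norm first exceeds $1/d$. Before stopping, both vectors have sup-norm at most $4m(t_n)$.

Let $Y$ be the difference of the two unperturbed tangent steps. Given the past, Lemma B.1(iv) gives $|\mathbb EY|\lesssim\eta\,m(t_n)^{\ell-2}|D_n|$. Moreover,

$$|Y|\lesssim\eta\big(|D_n\cdot x|\,|x|+|D_n|(|x|+|\xi|)\big),$$

so the conditional $L^r$ norm of $Y$ is $O_r(\eta\sqrt d\,|D_n|)$. We use the inequality

$$|D+Y|^r\le|D|^r+r|D|^{r-2}D\cdot Y+O_r(|D|^{r-2}|Y|^2+|Y|^r).$$

Normalisation is $1$-Lipschitz, and Minkowski's inequality accounts for the change of label. Hence

$$\|D_{n+1}\|_{L^r}\le\big(1+O(\eta\,m(t_n)^{\ell-2})+O_r(\eta^2d)\big)\|D_n\|_{L^r}+O_r(\eta\gamma\sqrt d).$$

By (9) and (10), the product of the factors is $O_r(1)\,d^{O(1)}$. Also $t_*\sqrt d\le d^\ell$ for large $d$. Markov's inequality finishes the proof. ∎

Call a free trajectory *$w$-good* if it is in the tube at every step $n\le P_1$ and satisfies the bound of Lemma B.2(iii) at $n=P_1$. The proof of the next lemma is a discrete version of the retract principle of Ważewski (1947).

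**Lemma B.4 (ties occur).** *With probability $1-o(1)$ over the Stage 1 samples, a randomly initialised free neuron has $c_\star>0$ and is $w$-good with conditional probability at least $N^{-1/2}$.*

*Proof.* **Step 1: A grid of starting points.** A uniform direction has the form $u_0=(v,\sqrt{1-|v|^2}\,\hat z_0)$, where $\hat z_0$ is uniform and independent of $v$. With probability $1-o(1)$, $\|\hat z_0\|_\infty\le\zeta m_0/2$. We parametrise $v$ by $X(0)$.

Let $\varrho=d^{-2C_2}$ and $I=\lceil1.7/\varrho\rceil$. For a shift $b\in[0,1)^k$, consider the grid

$$X(0)=-0.9\cdot\mathbf 1+\varrho\,(i+b),\qquad i\in\{0,\dots,I\}^k .$$

Run a free trajectory from each grid point, all with the same $\hat z_0$, samples and Langevin noise. There are $O(d^{2C_2k})$ points and pairs of neighbours, and neighbours start within distance $\varrho$. Apply Lemma B.2 with $r=3C_2k$, and Lemma B.3 with $r=4k$ and $\gamma=0$. With probability $1-o(1)$, uniformly in $b$, their conclusions hold for all points and all pairs of neighbours.

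**Step 2: One of them is good.** Suppose that on this event every trajectory leaves the tube. By Lemma B.2(i), each has $|X_j(\tau)|\ge1$ for some $j$. Give its grid point the colour $j$ and the sign of $X_j(\tau)$.

The Hex theorem gives a path of some colour $j$ from the face $i_j=0$ to the face $i_j=I$. By Lemma B.2(ii) at $n=0$, the path starts with sign $-$ and ends with sign $+$. So two neighbours on it have opposite signs.

Consider the step at which the first of these two exits, say with $X_j\ge1$. The other trajectory is then within $1/d$, so it has $X_j\ge3/4$. By Lemma B.2(ii) it cannot exit with $X_j\le-1$. This is a contradiction. Some trajectory therefore never leaves the tube, and it is good by Lemma B.2(iii).

**Step 3: From one point to a probability.** Draw $b$ uniformly. By Markov's inequality, for all samples outside a set of probability $o(1)$, the grid contains a good point with conditional probability at least $\frac12$. Integrating over $b$, the set of good values of $X(0)$ has conditional expected volume at least $\varrho^k/2$.

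For large $d$, the density of $v$ is at least $(1-|v|^2)^{(d-k-2)/2}$, which is at least $e^{-9kdm_0^2}$ on the tube. Including a factor $\frac12$ for the sign, the required probability is at least

$$\tfrac14(\theta m_0\varrho)^k\,e^{-9kdm_0^2}.$$

By (9), the exponential is at least $N^{-1/4}$ for large $K$. The prefactor is at least $N^{-1/4}$ for large $C$. ∎

### B.4 The selected neurons represent the target

**Lemma B.5.** *There is $B\ge1$, depending only on $\nu,\phi,h,\delta$, such that with probability $1-o(1)$ the directions after Stage 1 admit a predictor*

$$f^*=\sum_iA^*_i\phi(u_i\cdot x),\qquad\|A^*\|_1\le B,\qquad\|f^*-y\|^2\le\delta/10 .$$

*Proof.* Polynomials are dense in $L^2(\nu^{\otimes k})$, because $\nu$ is sub-Gaussian. Choose $Q=\sum_{|\alpha|\le D}Q_\alpha\mathrm{He}_\alpha(x_S)$ with $\|Q-y\|^2\le\delta/100$. Choose a finite set $\Gamma\subset[1,2]^k$ of types for which the square matrix $(w^\alpha)_{w\in\Gamma,\,|\alpha|\le D}$ is invertible. These choices precede that of $\theta$.

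**Step 1: Good neurons in the network.** Couple each neuron to the free neuron with the same initialisation and noise. Given the samples, the free neurons are i.i.d. By Lemma B.4, with probability $1-o(1)$ there is a set $\mathcal J_w$ of $J=\lceil1/\iota\rceil$ good free neurons for every $w\in\Gamma$.

Apply Lemma B.3 with $\gamma=2/N$ and $r=2$, and take a union bound over neurons and types. Except with probability $O_\delta(d^{2C_2}/N)$, every neuron whose free copy is good ends within $1/d$ of that copy.

The initial directions $\hat z_0$ of all $N$ neurons have pairwise overlaps at most $\iota$ in modulus, except with probability $N^2e^{-(d-k)\iota^2/2}$. This is $o(1)$ because $N\le e^{d/C}$. So the final directions satisfy, for distinct $i,i'\in\mathcal J_w$,

$$\|v_i/\varepsilon-w\|_\infty\le3\theta,\qquad\|z_i\|_\infty\lesssim\iota,\qquad|z_i\cdot z_{i'}|\lesssim\iota .\tag{11}$$

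**Step 2: Averaging out the irrelevant inputs.** Define

$$\Phi_v(x_S)=\mathbb E_Z\,\phi\big(v\cdot x_S+\sqrt{1-|v|^2}\,Z\big).$$

Fix $x_S$. For Gaussian $x_{S^c}$, the errors $\phi(u_i\cdot x)-\Phi_{v_i}$ are centred and have covariances $O(|z_i\cdot z_{i'}|)$. By Lindeberg replacement and (11), the mean product of two distinct errors is $O(\iota)$ under $\nu$ as well. Therefore

$$\Big\|\frac1J\sum_{i\in\mathcal J_w}\big(\phi(u_i\cdot x)-\Phi_{v_i}\big)\Big\|^2\lesssim\frac1J+\iota\lesssim\iota .\tag{12}$$

**Step 3: Matching $Q$.** The heat equation and the generating function of the Hermite polynomials give $\partial_v^\alpha\Phi_v|_{v=0}=b_{|\alpha|}\mathrm{He}_\alpha$. By Taylor's theorem, in $L^2(\nu^{\otimes k})$,

$$\frac1J\sum_{i\in\mathcal J_w}\Phi_{v_i}=\sum_{|\alpha|\le D}\mathsf M_{w\alpha}\,\frac{\varepsilon^{|\alpha|}b_{|\alpha|}}{\alpha!}\,\mathrm{He}_\alpha+O_\delta(\varepsilon^{D+1}),\qquad\mathsf M_{w\alpha}=\frac1J\sum_{i\in\mathcal J_w}(v_i/\varepsilon)^\alpha .$$

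By (11), $\mathsf M_{w\alpha}=w^\alpha+O_\delta(\theta)$. For small $\theta$, the matrix $\mathsf M$ has an inverse of norm $O_\delta(1)$. Since every $b_r\ne0$, there are coefficients $q_w$ that combine the main terms into exactly $Q$, with $\sum_w|q_w|\le B=O_\delta(\varepsilon^{-D})$.

Set $f^*=\sum_wq_wJ^{-1}\sum_{i\in\mathcal J_w}\phi(u_i\cdot x)$. By (12),

$$\|f^*-Q\|\le O_\delta(\varepsilon)+O(B\sqrt\iota).$$

Choosing first $\varepsilon$ and then $\zeta$ and $1/K$ small proves the claim. ∎

### B.5 The second stage and proof of Theorem 4.1

Gradient descent on the product $a_ig_i$ is a multiplicative update (Amid & Warmuth, 2020). We analyse it with the entropy potential of Kivinen & Warmuth (1997).

**Lemma B.6.** *For any directions and any $P_2$, we have $\|A\|_1\le1/\lambda$. Let $f^*$ be a predictor on the same directions with $\|A^*\|_1\le B$, where $1\le B\le1/\lambda$. Then, in expectation over Stage 2,*

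$$\mathbb E\|\bar f-y\|^2\le\frac{2\big(B\log(4BN^2)+1\big)}{\eta'P_2}+2\|f^*-y\|^2+4\lambda B+\lambda^2 .$$

*Proof.* Introduce $2N$ weights $\pi_l=(g_i\pm a_i)^2/4$ with features $\psi_l=\pm\phi(u_i\cdot x)$. Then $f=\sum_l\pi_l\psi_l$, and (2) becomes

$$\pi_l^+=\pi_l(1-\vartheta_l)^2,\qquad\vartheta_l=\eta'(\rho\psi_l+\lambda).$$

Initially $\pi_l\ge1/(4N^2)$ and $\|\pi\|_1\le1$.

Suppose that $\|\pi\|_1\le1/\lambda$. Then $|\vartheta_l|\le\frac14$ and $\vartheta_l^2\le2\eta'^2(\rho^2+\lambda^2)$. Using $2\rho f\ge\rho^2-1$, we get

$$\|\pi^+\|_1\le\|\pi\|_1-\eta'(\rho^2-1)-2\eta'\lambda\|\pi\|_1+\tfrac{\eta'}6(\rho^2+\lambda^2)\le(1-2\eta'\lambda)\|\pi\|_1+2\eta'\le1/\lambda .$$

This proves the first claim by induction.

Let $\pi^*$ consist of the positive and negative parts of $A^*$, and put $\rho^*=f^*(x)-y$. Define

$$\Xi=\sum_l\Big(\pi_l^*\log\frac{\pi^*_l}{\pi_l}-\pi_l^*+\pi_l\Big)\ge0 .$$

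Initially $\Xi\le B\log(4BN^2)+1$. From $-\log(1-\vartheta)\le\vartheta+\vartheta^2$ and $2\rho(\rho-\rho^*)\ge\rho^2-\rho^{*2}$ we obtain

$$\Xi^+-\Xi\le-2\sum_l(\pi_l-\pi_l^*)\vartheta_l+\sum_l(2\pi_l^*+\pi_l)\vartheta_l^2\le\eta'\big(-\tfrac12\rho^2+\rho^{*2}+2\lambda B+\tfrac12\lambda^2\big).$$

Sum over the steps and take expectations. Each sample is fresh, so $\mathbb E\rho^2$ is the expected test error of the current network. Jensen's inequality gives the bound for $\bar f$. ∎

*Proof of Theorem 4.1.* Take $B$ from Lemma B.5 and $\lambda=\delta/(10B)$. On the event of Lemma B.5, Lemma B.6 bounds the conditional expected error by $0.7\,\delta$ once $C$ is large. The complementary event has probability $o(1)$, and on it the error is at most $(1+1/\lambda)^2$. ∎

### B.6 Proofs of the corollaries

*Proof of Corollary 4.2.* The schedule in Theorem 4.1 is admissible, and $P_2$ is at most a constant times $d\le d\omega^2$. This gives the upper bound.

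For the lower bound, apply Theorem 3.1 with $p=\ell$ and $\|A\|_1\le1/\lambda$. If $C$ is large and $P_1$ is below the threshold of that theorem, the error is at least $\frac34\operatorname{Var}(y)$ with probability at least $1-1/N$. The expected error then exceeds $\delta$, whatever $P_2$ is. ∎

*Proof of Corollary 4.3.* We have $\sum_jR_j=\|A\|_1\le1/\lambda$, and the coordinates outside $S$ are exchangeable. This gives the second bound.

For $j\in S$, let $\mathbb E_j$ denote the average over $x_j$. Then $\|(I-\mathbb E_j)\phi(u_i\cdot x)\|\lesssim|u_{ij}|$. Since $I-\mathbb E_j$ is an orthogonal projection, the Cauchy–Schwarz inequality gives

$$\|y-\mathbb E_jy\|\le\|y-\bar f\|+O\Big(\sum_i|A_i||u_{ij}|\Big)\le\|y-\bar f\|+O\big(\sqrt{R_j/\lambda}\big).$$

Take expectations, and choose $\delta$ with $\sqrt\delta\le\frac12\min_{j\in S}\|y-\mathbb E_jy\|$. Jensen's inequality then gives $\mathbb ER_j\ge c$. ∎
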